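# Model Selection with Bagged Posteriors: A Gaussian Approximation for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When no candidate model is correct, Bayesian model probabilities can swing between zero and one across replicate datasets. Huggins and Miller showed that averaging the posterior over bootstrap datasets ("BayesBag") removes this behavior. Their main theorem gives the limit law of a model probability for finitely many models without free parameters, assuming independent data and six moments. We prove a total variation version for any collection of models whose log-likelihoods span a finite-dimensional space, uniformly over all priors. The models may be nested, overlapping, singular, or infinite in number. The error bound holds for every dataset and is optimal up to a logarithmic factor. The limit theorem needs only second moments, and it extends to strongly mixing data and to smooth nonparametric models. We also identify all possible limit laws in fixed dimension, and show that a bootstrap size equal to the sample size is the threshold for credible sets from replicate datasets to be guaranteed to overlap.

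## 1 Introduction

A posterior over models is meant to express how strongly the data favor each candidate. It does this badly when all candidates are wrong and two of them fit about equally well. One dataset may then give nearly all the mass to the first model, and a replicate dataset nearly all of it to the second (Berk, 1966; Yang and Zhu, 2018).

BayesBag (Waddell et al., 2002; Douady et al., 2003; Bühlmann, 2014) addresses the problem by resampling. Let $\mathfrak M$ be a countable set of models, $\Theta$ the disjoint union of their parameter spaces $\Theta_{\mathfrak m}$, and $\Pi_0$ a prior on $\Theta$. Draw $X^*_{1:M}$ with replacement from the data $X_{1:N}$. The *bagged posterior* is
$$\Pi^*(\cdot\mid X_{1:N})=\mathbb E\{\Pi(\cdot\mid X^*_{1:M})\mid X_{1:N}\},\tag{1}$$
where $\Pi$ is the usual posterior. The bagged probability of model $\mathfrak m$ is $\Pi^*(\Theta_{\mathfrak m}\mid X_{1:N})$.

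Huggins and Miller (2023), abbreviated HM below, developed the asymptotic theory of these probabilities. Their main theorem concerns a fixed number $K$ of models, each consisting of one distribution. It assumes i.i.d. data, log-likelihoods with six moments and a positive definite limiting covariance, and $M/N^{1/2}\to\infty$. The usual probability of a model then has a Bernoulli limit, while the bagged probability converges to a Gaussian orthant probability with a random center. A corollary treats two parametric models with different optimal densities, assuming a Laplace expansion of the bootstrapped Bayes factor.

These results do not cover models that share an optimal density, as happens in feature selection and at star trees in phylogenetics. They give no error bound, and HM leave dependent data open. This paper makes three contributions.

1. We approximate the entire bagged posterior in total variation, uniformly over priors. The finite-sample bound does not depend on the number of models, and a lower bound matches it up to a logarithm.
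2. We deduce a limit theorem that contains the main theorem of HM. It allows free parameters, growing dimension, second moments, and any $M\to\infty$ with $M=O(N)$. We extend it to the block bootstrap for dependent data.
3. We prove reproducibility guarantees that do not deteriorate with the number of models, and determine the largest bootstrap size for which credible sets must overlap.

Section 2 summarizes the results and earlier work. Section 3 states the theory, Section 4 applies it to regression and phylogenetics, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Summary of results

### 2.1 Theory

Our basic setting is that the log-likelihoods of all the models can be written as
$$\ell_\theta(x)=\eta_\theta^\top T(x)-a_\theta+\ell_0(x),\qquad\theta\in\Theta,\tag{2}$$
for one statistic $T(x)\in\mathbb R^d$. No continuity or identifiability is required of $\theta\mapsto(\eta_\theta,a_\theta)$. The setting of HM is the case where $T$ is the vector of the $K$ log-likelihoods and $\eta_\theta$ ranges over the coordinate vectors.

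Under (2), the posterior depends on a bootstrap dataset only through the average of $T$. Theorem 1 shows that replacing this average by a Gaussian vector changes the bagged posterior by at most
$$250\,RL^2(d/M)^{1/2}\log M$$
in total variation. Here $R$ bounds the standard deviations of the log-likelihood ratios and $L$ bounds the standardized values of $T$. Theorems 2 and 3 turn this into limit theorems for independent and dependent data.

The ordinary central limit theorem does not suffice. The bootstrap average is discrete, and the posterior probability of a model can oscillate on a scale much finer than its standard deviation. Our main observation is that the log-partition function of the posterior stays convex when any posterior probability is added to it or subtracted from it. This limits the oscillation for all priors at once.

### 2.2 Methodology

Theorem 4 bears on the choice of $M$. If $M\le N$, then any two $1-\alpha$ credible sets of models from independent datasets intersect with probability at least $1-2\alpha-o(1)$. If $M/N\to c>1$, this probability can be arbitrarily small. For $r$ datasets, $M\le N/(r-1)$ gives a common model with probability at least $1-r\alpha-o(1)$.

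For time series, Theorem 3 allows blocks of the customary length $N^{1/3}$ with either of the sizes $M=N^{0.95}$ and $M=N^{0.75}$ recommended by HM.

### 2.3 Related work

HM is the closest work. Yang and Zhu (2018) study the usual posterior for equally right or equally wrong models, and Susko (2009) and Huang et al. (2021) study bootstrap support for maximum likelihood trees. The view of bagging as Gaussian smoothing goes back to Bühlmann and Yu (2002). Andrews and Mikusheva (2022) use it to show that bagged estimators are Lipschitz in a Gaussian limit experiment. Our results justify this view for posteriors, uniformly over priors.

Overlap of credible sets was proposed as a criterion by Huggins and Miller (2024), who verify it for central intervals in regular models when $\lim M/N\le2$. Wang et al. (2026) and Mesquita (2026) study bagged predictive posteriors for estimation and prediction, the latter with spatial blocks. Soloff et al. (2024) bound the effect of deleting one observation on any bagged procedure. Sun and Melikechi (2026) bound the disagreement of bagged feature selectors across independent datasets, with bounds that are informative for small subsampling fractions. These stability bounds do not approximate the law of the bagged output.

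Berry–Esseen bounds for convex sets (Raič, 2019; Zhilova, 2026) suit the setting of HM, where each model wins on a polyhedron. With free parameters, the winning region need not be convex. Zou and Reeves (2026) prove Gaussian comparison theorems for free energies and normalized functionals of ordinary high-dimensional posteriors.

Several of our tools have precedents. Central limit theorems after a small smoothing appear in Polyanskiy and Wu (2016) and Bobkov and Marsiglietti (2019). We prove the version we need using an exchangeability identity familiar from Stein's method. Bounding the Laplacian of a smoothed convex function is a standard device in online learning (Abernethy et al., 2014). Our mixing assumptions follow Radulović's (1996) treatment of the block bootstrap (Künsch, 1989) for the mean.

## 3 Theory and methodology

### 3.1 Finite-sample and asymptotic analysis

Assume (2), with all functions measurable, $\eta_\theta$ bounded, and $a_\theta$ bounded below. Corollary 2 relaxes these conditions. We never need $e^{\ell_\theta}$ to integrate to one. The posterior after $n$ observations whose average statistic is $\tau$ is
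$$\Pi_n(d\theta\mid\tau)\propto\exp\{n(\eta_\theta^\top\tau-a_\theta)\}\,\Pi_0(d\theta).$$
For a covariance matrix $\Sigma$ of $T$, define
$$R(\Sigma)=\max\Big\{1,\ \sup_{\theta,\theta'}|\Sigma^{1/2}(\eta_\theta-\eta_{\theta'})|\Big\}.$$
The supremum is the largest standard deviation of a log-likelihood ratio. We take $\Sigma$ to be positive definite without loss of generality, since coordinates of $T$ that are affine functions of the others can be removed.

Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of everything else, $\Phi$ is the standard normal distribution function, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**A fixed dataset.** The first result makes no assumption about how the data arose.

**Theorem 1.** *Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $T$ under the empirical distribution of $x_{1:N}$. Let $L=\max_n|\hat\Sigma^{-1/2}\{T(x_n)-\hat\mu\}|$ and $R\ge R(\hat\Sigma)$, and define*
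$$\hat G(\cdot)=\mathbb E\,\Pi_M(\cdot\mid\hat\mu+M^{-1/2}\hat\Sigma^{1/2}Z).$$

1. *For every prior and every $M\ge2$,*
$$d_{\rm TV}\{\Pi^*(\cdot\mid x_{1:N}),\hat G\}\le250\,RL^2(d/M)^{1/2}\log M.$$
2. *There are absolute constants $c_0,R_0>0$ with the following property. For all $R\ge R_0$ and all positive integers $d\le L^2\le M$, there exist a dataset, two models, and a prior with these values of $d$ and $L$, with $R(\hat\Sigma)\le R$, and with*
$$|\Pi^*(\Theta_1\mid x_{1:N})-\hat G(\Theta_1)|\ge c_0\min\{1,\ RL^2(d/M)^{1/2}\}.$$

**Independent data.** Now let $X_1,\dots,X_N$ be i.i.d. Their distribution, the models, and the prior may all depend on $N$. Let $\mu$ and $\Sigma$ be the mean and covariance of $T(X_1)$, and put
$$\xi_n=\Sigma^{-1/2}\{T(X_n)-\mu\},\qquad R=R(\Sigma),\qquad c_N=M/N.$$
For $y,w\in\mathbb R^d$, define the nonrandom distributions
$$F_n(\cdot\mid y)=\Pi_n(\cdot\mid\mu+n^{-1/2}\Sigma^{1/2}y),\qquad G_M(\cdot\mid w)=\mathbb E\,F_M(\cdot\mid w+Z).\tag{3}$$

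**Theorem 2.** *Assume that $M\to\infty$, that $c_N$ is bounded, and that one of the following holds:*

*(a) $d$ is fixed, $|\xi_1|^2$ is uniformly integrable over $N$, and $RM^{-1/2}\log M\to0$;*

*(b) $|\xi_1|\le L$ almost surely and $\delta_N:=RL^2(d/M)^{1/2}\log M\to0$, where $d$, $L$, and $R$ may grow.*

*Then:*

1. *For the usual posterior, and every continuous $h:[0,1]\to\mathbb R$,*
$$\sup_{\Pi_0}\sup_{A\subseteq\Theta}\big|\mathbb E\,h\{\Pi(A\mid X_{1:N})\}-\mathbb E\,h\{F_N(A\mid Z)\}\big|\to0.$$
2. *For the bagged posterior, there are for each $N$ a vector $W\sim\mathcal N(0,I_d)$ and a variable $\varepsilon_N$, on an extension of the probability space, such that*
$$d_{\rm TV}\{\Pi^*(\cdot\mid X_{1:N}),\ G_M(\cdot\mid c_N^{1/2}W)\}\le\varepsilon_N,\qquad\mathbb E\,\varepsilon_N\to0.\tag{4}$$
*Neither $W$ nor $\varepsilon_N$ depends on the prior. Under (b), $\mathbb E\,\varepsilon_N=O(\delta_N)$.*

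For fixed models and a fixed data distribution, (a) says only that $T(X_1)$ has finite variance. Finding a limit law is now a deterministic calculation with $F_M$.

**Corollary 1.** *Assume the conditions of Theorem 2 with (a), and let $c_N\to c$. For measurable $g:\mathbb R^d\to[0,1]$, put*
$$U_g=\mathbb E\{g(c^{1/2}W+Z)\mid W\}.$$

1. *If $F_M(A_N\mid\cdot)\to g$ almost everywhere, then $\Pi^*(A_N\mid X_{1:N})-U_g\to0$ in probability.*
2. *For arbitrary priors and sets $A_N$, every subsequential limit law of $\Pi^*(A_N\mid X_{1:N})$ is the law of some $U_g$.*
3. *Every $U_g$ is the limit of a bagged model probability for two Gaussian location models and a suitable sequence of priors.*

**Degenerate parameter spaces.** To recover the $K$-model theorem of HM, let $T$ be the vector of log-likelihoods and fix a prior with full support. They assume $N^{1/2}\mu\to\mu'$, $\Sigma\to\Sigma'$ positive definite, and bounded sixth moments, so (a) holds.

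For almost every $y$, the probability of model 1 under $F_N(\cdot\mid y)$ tends to the indicator that the first coordinate of $\mu'+\Sigma'^{1/2}y$ is the largest. Under $F_M(\cdot\mid y)$, the same holds with $c^{1/2}\mu'$ in place of $\mu'$. Theorem 2(1) therefore gives their Bernoulli limit. Corollary 1 gives their bagged limit,
$$\Pr\big\{\text{the first coordinate of }c^{1/2}(\mu'+\Sigma'^{1/2}W)+\Sigma'^{1/2}Z\text{ is the largest}\ \big|\ W\big\}.$$
Their two-model theorem follows in the same way, with $T$ the log-likelihood ratio. Thus sixth moments can be replaced by uniform square integrability, and $M/N^{1/2}\to\infty$ by $M\to\infty$.

**Models that share an optimal density.** Other limits appear when models touch. Compare $\mathcal N(\theta,1)$ with $\theta\in(0,1]$ against $\theta\in[-1,0]$, under a uniform prior, when the data have mean zero and variance $\sigma^2$. Then $g(y)=\Phi(\sigma y)$, so the bagged probability of the first model converges to
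$$\Phi\{c^{1/2}\sigma W/(1+\sigma^2)^{1/2}\}.$$

**Extension to dependent data.** Let $M=kb$. The circular block bootstrap (Politis and Romano, 1992) forms $X^*_{1:M}$ from $k$ blocks of $b$ consecutive observations. Starting points are independent and uniform, and indices are taken modulo $N$. We allow $X_n$ to contain lagged values, so that $\ell_\theta(X_n)$ can be a conditional log-likelihood.

**Theorem 3.** *Let $(X_n)$ be strictly stationary and strongly mixing, and let $T$ be fixed with $\mathbb E|T(X_1)|^2<\infty$. Assume that*

*(i) $N^{-1/2}\sum_{n\le N}\{T(X_n)-\mu\}$ converges in law to $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, and its covariance converges to $\Sigma$;*

*(ii) $c_N$ is bounded, $b\to\infty$, and $R(\Sigma)\,bM^{-1/2}\log M\to0$.*

*Define $G_M$ by (3) with this $\Sigma$. Then the block-bagged posterior satisfies (4), simultaneously for all priors.*

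No mixing rate is needed beyond whatever is used to verify (i). Parts 1 and 2 of Corollary 1 carry over with the same proof.

**Extension to other likelihoods.** It is enough that (2) hold approximately where the posterior lives.

**Corollary 2.** *Let $\ell_\theta$ be arbitrary log-likelihoods. Suppose there are sets $\Theta^{(N)}$ of positive prior mass and functions $\tilde\ell_\theta$, $\theta\in\Theta^{(N)}$, of the form (2) that satisfy the conditions of Theorem 2 or 3. Assume that*

*(i) $\Pi^*(\Theta^{(N)}\mid X_{1:N})\to1$ in probability;*

*(ii) $|\ell_\theta-\tilde\ell_\theta|\le e_N$ for all $\theta\in\Theta^{(N)}$, where $M\,\mathbb E\,e_N(X_1)\to0$.*

*Then (4) holds, with $G_M$ built from $\tilde\ell$ and the prior restricted to $\Theta^{(N)}$. The error depends on the prior only through (i).*

We give two examples with i.i.d. data from a fixed distribution.

*Smooth parametric models.* Suppose the bagged posterior concentrates within distance $o(M^{-1/3})$ of finitely many parameter values. Suppose also that the log-likelihoods and their first two derivatives are square integrable at these values, and that the third derivatives have an integrable envelope nearby. Second-order Taylor polynomials then satisfy (a) and (ii). This asks for more smoothness than the corollary of HM. It needs no Laplace expansion, and it allows any finite number of models, including nested ones.

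*Nonparametric models.* Suppose the data have a density bounded below on $[0,1]^q$, and all $\ell_\theta$ lie in a fixed Hölder ball of smoothness $s>3q$. Let $\tilde\ell_\theta$ be the piecewise Taylor polynomial in $x$ on a grid of $J$ congruent cubes. Then $d=O(J)$, $R=O(1)$, and $e_N=O(J^{-s/q})$. Every such piecewise polynomial $p$ satisfies $\|p\|_\infty^2\le CJ\,\mathbb E\,p(X_1)^2$. Applying this to the projections of $\xi_1$ gives $L^2=O(J)$. Taking $J\asymp M^\gamma$ with $q/s<\gamma<1/3$ verifies (b) and (ii) with $\Theta^{(N)}=\Theta$. Hence (4) holds uniformly over all priors on the Hölder ball.

### 3.2 Reproducibility and the choice of $M$

HM illustrate the stability of BayesBag for three models numerically. The approximation (4) gives guarantees for any number of models. A *$1-\alpha$ credible set* is a data-dependent set of models with bagged probability at least $1-\alpha$. A *highest probability* credible set adds models in decreasing order of probability until this level is reached.

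**Theorem 4.** *Suppose (4) holds and $c_N\to c$. Let $X^{(1)},\dots,X^{(r)}$, $r\ge2$, be independent copies of the dataset.*

1. *For $\alpha\in(0,1/2)$ and any nonrandom sets $A_N$,*
$$\limsup_N\Pr\{\Pi^*(A_N\mid X^{(1)})\ge1-\alpha,\ \Pi^*(A_N\mid X^{(2)})\le\alpha\}\le\Phi\{c^{-1/2}\Phi^{-1}(\alpha)\}^2,$$
*where the bound is zero if $c=0$.*
2. *If $M\le N/(r-1)$, then any $1-\alpha$ credible sets computed separately from the $r$ datasets share a model with probability at least $1-r\alpha-o(1)$.*
3. *For every $c>1$, $\alpha\in(0,1)$, and $\epsilon>0$, there is a finite collection of models without free parameters for which (4) holds, but the highest probability credible sets from two datasets intersect with probability at most $\epsilon+o(1)$.*

Part 1 is an equality for two tied models without free parameters, where the limit is $\Phi(c^{1/2}W)$. The two-model example of HM is therefore the worst case. When $M=N$, the bound is $\alpha^2$, whereas the usual posterior gives $1/4$ in that example.

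Parts 2 and 3 show that the threshold for pairwise overlap is $M=N$. Sizes up to $2N$, which are adequate for scalar intervals (Huggins and Miller, 2024), are not adequate for model selection. Our guarantee $1-2\alpha$ is $\alpha^2$ below their benchmark $(1-\alpha)^2$.

## 4 Applications

### 4.1 Feature selection for linear regression

Consider Gaussian linear regression of $y$ on subsets of $D$ regressors $v$, with the conjugate priors used by HM. All $2^D$ models satisfy (2) with $T=(y^2,yv,vv^\top)$, so $d\le(D+1)(D+2)/2$.

Fix $D$, and suppose the i.i.d. data $(y,v)$ have four moments and a positive definite second-moment matrix. The bootstrap average of $T$ converges in probability to $\mu$. By the conjugate formulas, the posterior within each model then concentrates at the optimal coefficients and a positive optimal variance. Corollary 2 applies with $\tilde\ell=\ell$ on compact neighborhoods of these points. Thus (4) and Theorem 4 cover all inclusion probabilities, whichever regressors are null or tied.

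### 4.2 Phylogenetic tree reconstruction

Site patterns take finitely many values. Restrict attention to those with positive probability under the data distribution, and let $p_*$ be the smallest of these probabilities. Then (2) holds with $T$ the vector of pattern indicators.

Let $\Theta_\epsilon$ contain the parameters that give each pattern probability at least $\epsilon$. Suppose the sites are i.i.d. and the prior is fixed, with $\Pi_0(\Theta_{\epsilon_0})>0$ for some $\epsilon_0>0$. With probability tending to one, every pattern has bootstrap frequency at least $p_*/2$. The posterior mass outside $\Theta_\epsilon$ is then at most
$$\frac{\epsilon^{Mp_*/2}}{\epsilon_0^M\,\Pi_0(\Theta_{\epsilon_0})},$$
which vanishes for small fixed $\epsilon$. Corollary 2 therefore covers all tree and clade probabilities, including at star trees and under unidentified substitution models.

## 5 Discussion

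The Gaussian behavior found by HM does not depend on the number, geometry, or priors of the models within the class (2).

Three limitations remain. First, Theorem 1 is a worst-case bound. It can be pessimistic for a particular prior and is numerically uninformative when $d$ is as large as in phylogenetics. Second, we do not know whether the logarithm can be removed, and we do not claim that the conditions $s>3q$ and $b\log M=o(M^{1/2})$ are sharp. Third, Theorem 4 concerns agreement between replications and does not assert that credible sets cover a Kullback–Leibler optimal model.

## Appendix A: Proofs

### A.1 Preliminary results

Write $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, Pinsker's inequality gives
$$d_{\rm TV}\{\mathcal N(w,V),\mathcal N(0,I)\}\le|w|+\|V-I\|_F\qquad\text{if }V\succeq I/2.\tag{5}$$

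Let $\mathcal F(R)$ be the class of $C^2$ functions $f:\mathbb R^d\to[0,1]$ for which there is a $C^2$ function $\Lambda$ with
$$|\nabla\Lambda|\le R,\qquad0\preceq\nabla^2\Lambda\preceq R^2I,\qquad-\nabla^2\Lambda\preceq\nabla^2f\preceq\nabla^2\Lambda.$$
The last condition says that $\Lambda+f$ and $\Lambda-f$ are convex. If $f\in\mathcal F(R)$, then $s\mapsto f(v+Bs)$ belongs to $\mathcal F(\|B\|_{\rm op}R)$.

**Lemma 1.** *Let $\nu$ be a finite nonzero measure on $\Theta$, let $|v_\theta|\le R$, and let $\nu_s(d\theta)\propto e^{v_\theta^\top s}\nu(d\theta)$ be a probability measure. For every measurable $A$, the function $f(s)=\nu_s(A)$ belongs to $\mathcal F(R)$. So does $h\circ f$ for every $C^2$ function $h:[0,1]\to[0,1]$ with $|h'|,|h''|\le1/2$.*

*Proof.* Take $\Lambda(s)=\log\int e^{v_\theta^\top s}\nu(d\theta)$ and $\bar v=\int v_\theta\,d\nu_s$. Differentiation gives $\nabla\Lambda=\bar v$ and
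$$\nabla^2\Lambda=\int(v_\theta-\bar v)(v_\theta-\bar v)^\top d\nu_s,\qquad\nabla^2f=\int(1_A-f)(v_\theta-\bar v)(v_\theta-\bar v)^\top d\nu_s.$$
The first claim follows from $|1_A-f|\le1$. Also $\nabla f=\int(1_A-f)(v_\theta-\bar v)\,d\nu_s$, so $\nabla f\nabla f^\top\preceq\nabla^2\Lambda$ by Cauchy–Schwarz. The chain rule gives the second claim. ∎

Let $P$ be a law on $\mathbb R^d$ with mean zero and identity covariance, and let $S_k$ be the sum of $k$ independent draws from it. Define
$$\Delta_k(P,R)=\sup_{f\in\mathcal F(R)}|\mathbb Ef(S_k)-\mathbb Ef(k^{1/2}Z)|,\qquad u_P(\lambda)=\int_{|z|>\lambda}|z|^2P(dz).$$
The following central limit theorem is proved in Section A.6.

**Proposition 1.** *Let $k\ge2$ and $R\ge1$.*

*(A) If $P$ is supported in $\{|z|\le L\}$, then $\Delta_k(P,R)\le250\,RL^2(d/k)^{1/2}\log k$.*

*(B) In general, for every $\lambda\ge1$,*
$$\Delta_k(P,R)\le C_d\{R\lambda^2k^{-1/2}\log k+u_P(\lambda)^{1/2}\},$$
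*where $C_d$ depends only on $d$.*

### A.2 Proof of Theorem 1

*Proof of Part 1.* Fix a set $A$ and a point $\theta_0$, and put $f(s)=\Pi_M(A\mid\hat\mu+\hat\Sigma^{1/2}s/M)$. Lemma 1 with $v_\theta=\hat\Sigma^{1/2}(\eta_\theta-\eta_{\theta_0})$ shows that $f\in\mathcal F(R)$. Let $P$ be the empirical law of $\hat\Sigma^{-1/2}\{T(x_n)-\hat\mu\}$. Then $\Pi^*(A\mid x_{1:N})=\mathbb Ef(S_M)$ and $\hat G(A)=\mathbb Ef(M^{1/2}Z)$. Apply Proposition 1(A). ∎

*Proof of Part 2.* We construct a posterior that detects the lattice on which the bootstrap sum lies.

Take the sample space $\{0,\pm Le_1,\dots,\pm Le_d\}$ and $T(x)=x$. Let each nonzero point have empirical frequency $1/(2L^2)$, with the remaining observations at zero. Then $\hat\mu=0$ and $\hat\Sigma=I$.

Let $\beta$ be a large absolute constant and $R_0=2\beta$. Define the positive integers
$$n_0=\Big\lfloor\frac{RL}{2\beta\sqrt d}\Big\rfloor,\quad m_0=\Big\lfloor\frac{\sqrt M}L\Big\rfloor,\quad n=\min(n_0,m_0),\quad d'=\min(d,\lfloor m_0/n\rfloor).$$
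Since $\tfrac12\min(dn_0,m_0)\le d'n\le m_0$, the number $\omega=d'nL/\sqrt M$ satisfies
$$(8\beta)^{-1}\min\{1,RL^2(d/M)^{1/2}\}\le\omega\le1.$$

Let $\Theta=\{0,\dots,2n\}^{d'}$, and let $\eta_\theta=(\beta/L)\theta$, padded with zeros. Then $R(\hat\Sigma)\le R$. Let $a_\theta$ normalize $e^{\eta_\theta^\top x}$, and take $\Pi_0(\theta)\propto\exp(Ma_\theta-\beta|\theta|^2/4)$. Model 1 consists of the parameters with at least one odd coordinate, and model 2 of the rest.

When the sum of the $M$ observations is $Ly$, the coordinates of $\theta$ are independent under the posterior, with probabilities proportional to $\exp\{-\beta(\theta_j-2y_j)^2/4\}$.

Under $\hat G$, the $y_j$ are independent $\mathcal N(0,M/L^2)$ variables. Suppose $y_j$ is within $1/8$ of $i/2$ for an odd $i\in[1,2n-1]$. The weight of $i+l$ relative to $i$ is at most $e^{-\beta|l|/8}$, so $\theta_j=i$ has probability at least $1/2$ for large $\beta$. These values of $y_j$ form a set of length $n/4$ inside $[0,\sqrt M/L]$, where the density is at least $0.24L/\sqrt M$. Hence
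$$\hat G(\Theta_1)\ge1-e^{-0.03\omega}\ge0.02\,\omega.$$

Under the bootstrap, $y_j$ is an integer. By Fourier inversion, each value has probability at most
$$\frac1{2\pi}\int_{-\pi}^\pi\big|1-(1-\cos u)/L^2\big|^M\,du\le C_1L/\sqrt M,$$
with $C_1$ absolute. Let $\rho$ be the distance from $y_j$ to $[0,n]$. The point $i\in\{0,\dots,2n\}$ nearest to $2y_j$ is even, and any other point $i+l$ has relative weight at most $e^{-\beta|l|/4-\beta\rho}$. So $\theta_j$ is odd with posterior probability at most $4e^{-\beta/4-\beta\rho}$. The sum of this bound over integer $y_j$ is at most $12ne^{-\beta/4}$.

A union bound over $j$ now gives
$$\Pi^*(\Theta_1\mid x_{1:N})\le12C_1e^{-\beta/4}\omega\le0.01\,\omega$$
for large $\beta$. The two probabilities differ by at least $0.01\,\omega$. ∎

### A.3 Proof of Theorems 2 and 3

Put $W_N=N^{-1/2}\sum_{n\le N}\xi_n$. In Theorem 3, $\xi_n$ and $R$ are defined with the long-run covariance $\Sigma$. Since $M=O(N)$, we have $N^{-1/2}\log N=O(M^{-1/2}\log M)$.

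*Proof of Theorem 2, Part 1.* By polynomial approximation and affine rescaling, it suffices to treat $h$ as in Lemma 1. With $f(s)=F_N(A\mid N^{-1/2}s)$, we have $\Pi(A\mid X_{1:N})=f(\sum_n\xi_n)$ and $h\circ f\in\mathcal F(R)$. The supremum is thus at most $\Delta_N(P,R)$, where $P$ is the law of $\xi_1$. Under (b), this vanishes by Proposition 1(A). Under (a), apply Proposition 1(B), letting $N\to\infty$ and then $\lambda\to\infty$. ∎

*Proof of Theorem 2, Part 2, and Theorem 3.* We treat the ordinary bootstrap as the case $b=1$, $k=M$. Define the circular block sums
$$\zeta_n=b^{-1/2}(\xi_n+\dots+\xi_{n+b-1}),\qquad n=1,\dots,N.$$
Their empirical mean is $\bar\zeta=(b/N)^{1/2}W_N$. Let $\hat V$ be their empirical covariance. On the event $\Omega_N=\{\|\hat V-I\|_F\le1/2\}$, let $\hat P$ be the empirical law of $\hat V^{-1/2}(\zeta_n-\bar\zeta)$.

If $\zeta_1^*,\dots,\zeta_k^*$ correspond to the resampled blocks, the bootstrap posterior is $F_M(\cdot\mid k^{-1/2}\sum_i\zeta_i^*)$. Its value on $A$ is $f(S_k)$, where $S_k$ is a sum of draws from $\hat P$ and
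$$f(s)=F_M(A\mid c_N^{1/2}W_N+k^{-1/2}\hat V^{1/2}s).$$
By Lemma 1, $f\in\mathcal F(2b^{1/2}R)$. Replacing $S_k$ by $k^{1/2}Z$ and then using (5) gives, on $\Omega_N$ and for any $W$,
$$d_{\rm TV}\{\Pi^*(\cdot\mid X_{1:N}),G_M(\cdot\mid c_N^{1/2}W)\}\le\Delta_k(\hat P,2b^{1/2}R)+\|\hat V-I\|_F+c_N^{1/2}|W_N-W|.\tag{6}$$
Let $\varepsilon_N$ be the minimum of the right side and 1 on $\Omega_N$, and 1 elsewhere. It does not involve the prior.

*Condition (b).* Note that $d=\mathbb E|\xi_1|^2\le L^2$. We have
$$\mathbb E\|\hat V-I\|_F\le(\mathbb E|\xi_1|^4/N)^{1/2}+d/N\le2L(d/N)^{1/2}=O(\delta_N),$$
so also $\Pr(\Omega_N^c)=O(\delta_N)$. On $\Omega_N$, the support of $\hat P$ has radius at most $3L$. The first term of (6) is therefore $O(\delta_N)$ by Proposition 1(A).

Let $t=30L^2\log N$. By Lemma 2 in Section A.6 and maximal coupling, there are standard Gaussian vectors $Z'$ and $W$ such that
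$$N^{1/2}W_N+t^{1/2}Z'=(N+t)^{1/2}W$$
except with probability $21Ld/\sqrt N=O(\delta_N)$. When equality holds, $|W_N-W|\le(t/N)^{1/2}(|W|+|Z'|)$, and this bound has mean $O(\delta_N)$. Thus $\mathbb E\varepsilon_N=O(\delta_N)$.

*Condition (a), and Theorem 3.* Here $W_N$ converges in law to $\mathcal N(0,I)$, by Lindeberg's theorem or by assumption. Skorokhod's representation lets us choose $W$ with $W_N-W\to0$ in probability. Since $b/N\to0$, also $\bar\zeta\to0$ in probability.

The variables $|\zeta_n|^2$ are uniformly integrable over $n$ and $N$. Under (a), this is assumed. In Theorem 3, the variables $j^{-1}|\xi_1+\dots+\xi_j|^2$ converge in law to $\chi^2_d$ and their means converge to $d$, so they are uniformly integrable. A block that wraps around is a sum of two shorter blocks, which proves the claim.

Next fix $\lambda$, and consider an entry of
$$N^{-1}\sum_n\zeta_n\zeta_n^\top1\{|\zeta_n|\le\lambda\}.$$
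Let $\alpha_j$ be the strong mixing coefficients, which are zero for independent data. Two variables bounded by $\lambda^2$ and separated by lag $j$ have covariance at most $4\lambda^4\alpha_j$. At most $O(bN)$ pairs of blocks overlap or involve wrapping. The variance of the entry is therefore
$$O\Big\{\lambda^4N^{-1}\Big(b+\sum_{j\le N}\alpha_j\Big)\Big\}=o(1).$$
Moreover, $N^{-1}\sum_n\mathbb E\zeta_n\zeta_n^\top\to I$. Uniform integrability lets us remove the truncation, so $\hat V\to I$ in probability.

Finally, on $\Omega_N\cap\{|\bar\zeta|\le1\}$ we have $|\hat V^{-1/2}(\zeta_n-\bar\zeta)|\le\sqrt2(|\zeta_n|+1)$. For $\lambda\ge3$, it follows that
$$u_{\hat P}(\lambda)\le8N^{-1}\sum_n|\zeta_n|^21\{|\zeta_n|>\lambda/3\}.$$
The mean of the right side tends to zero as $\lambda\to\infty$, uniformly in $N$. Since $(b/k)^{1/2}=bM^{-1/2}$, Proposition 1(B) bounds the first term of (6) by
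$$C_d\{2R\lambda^2bM^{-1/2}\log M+u_{\hat P}(\lambda)^{1/2}\}.$$
Letting $N\to\infty$ and then $\lambda\to\infty$ gives $\mathbb E\varepsilon_N\to0$. ∎

### A.4 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* We have
$$G_M(A_N\mid c_N^{1/2}w)=\int F_M(A_N\mid y)\,\varphi_1(y-c_N^{1/2}w)\,dy,$$
and the kernel converges in $L^1$ for each $w$. If $F_M(A_N\mid\cdot)\to g$ in the weak-star topology of $L^\infty$, the integral converges to $\mathbb Eg(c^{1/2}w+Z)$. By (4), $\Pi^*(A_N\mid X_{1:N})-U_g\to0$ in probability.

Bounded almost everywhere convergence implies weak-star convergence, which gives Part 1. Weak-star sequential compactness of the $[0,1]$-valued functions gives Part 2.

For Part 3, let the data be $\mathcal N(0,I_d)$, and let both models be $\{\mathcal N(\eta,I_d):|\eta|\le1\}$. Take the prior density on model 1 proportional to
$$g(M^{1/4}\eta)\exp\{(M-M^{3/4})|\eta|^2/2\}.$$
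On model 2, use $1-g$ in place of $g$, with the same normalizing constant. Under $F_M(\cdot\mid y)$, the vector $M^{1/4}\eta$ has law $\mathcal N(y,M^{-1/4}I)$ conditioned on the ball of radius $M^{1/4}$. The probability of model 1 is the mean of $g$ under this law, which tends to $g(y)$ at every Lebesgue point. Apply Part 1. ∎

*Proof of Corollary 2.* Conditioning a bootstrap posterior on $\Theta^{(N)}$ moves it in total variation by its mass outside that set. Put $D=\sum_{m\le M}e_N(X_m^*)$. Replacing $\ell$ by $\tilde\ell$ multiplies the conditioned density by at least $e^{-2D}$, and so moves it by at most $2D$. Each $X_m^*$ has the law of $X_1$, so $\mathbb ED\to0$. Average over the bootstrap and apply (4) to $\tilde\ell$. ∎

### A.5 Proof of Theorem 4

*Proof of Part 1.* Put $H(w)=G_M(A_N\mid w)$. This is the power function of a randomized test for a Gaussian mean. The Neyman–Pearson lemma gives
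$$H(w')\le\Phi\{\Phi^{-1}(H(w))+|w-w'|\};$$
see also Bakry and Ledoux (1996).

Fix $\alpha'\in(\alpha,1/2)$ and $z=-\Phi^{-1}(\alpha')$. The sets
$$B_0=\{w:H(c_N^{1/2}w)\le\alpha'\},\qquad B_1=\{w:H(c_N^{1/2}w)\ge1-\alpha'\}$$
are at distance at least $2zc_N^{-1/2}$. The Gaussian isoperimetric inequality (Borell, 1975) says that the open $\rho$-neighborhood of a set of measure $\Phi(u)$ has measure at least $\Phi(u+\rho)$. If $\Pr(W\in B_0)=\Phi(u)$, then log-concavity of $\Phi$ yields
$$\Pr(W\in B_0)\Pr(W\in B_1)\le\Phi(u)\,\Phi(-u-2zc_N^{-1/2})\le\Phi(-zc_N^{-1/2})^2.$$
By (4) and independence, the probability in the theorem is at most this quantity plus $o(1)$. Let $N\to\infty$ and then $\alpha'\downarrow\alpha$. ∎

*Proof of Part 2.* Take independent copies $(X^{(i)},W^{(i)})$ of the coupling in (4). Set
$$Y=c_N^{1/2}\sum_{i=1}^rW^{(i)}+\{1-(r-1)c_N\}^{1/2}Z,$$
and draw one parameter $\vartheta$ from $F_M(\cdot\mid Y)$.

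For each $i$, the conditional law of $Y$ given $(X^{(i)},W^{(i)})$ is $\mathcal N(c_N^{1/2}W^{(i)},I)$. The conditional law of $\vartheta$ is therefore $G_M(\cdot\mid c_N^{1/2}W^{(i)})$. By (4), the model containing $\vartheta$ lies outside the $i$th credible set with probability at most $\alpha+\mathbb E\varepsilon_N$. A union bound completes the proof. ∎

*Proof of Part 3.* Let the data be $\mathcal N(0,I_K)$, let model $j$ be $\mathcal N(e_j,I_K)$, and use the uniform prior. By Corollary 1, the bagged probability of model $j$ differs by $o_P(1)$ from
$$q_j=\Pr(\hat\jmath=j\mid W),\qquad\hat\jmath=\arg\max_j(c^{1/2}W_j+Z_j).$$
Exchanging $Z_i$ and $Z_j$ shows that $q_i>q_j$ whenever $W_i>W_j$.

Put $\rho^2=c/(1+c)>1/2$, choose $\gamma\in(2^{-1/2},\rho)$, and let
$$B=\{j:W_j\ge\gamma(2\log K)^{1/2}\}.$$
On the event $q(B)>1-\alpha$, the highest probability credible set is contained in $B$, except with probability tending to zero as $N\to\infty$. The upper limit of the overlap probability is thus at most
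$$2\Pr\{q(B)\le1-\alpha\}+\Pr(B\cap B'\ne\emptyset),$$
where $B'$ is an independent copy of $B$. The second term is at most $K^{1-2\gamma^2}$.

For the first term, $V=(c^{1/2}W+Z)/(1+c)^{1/2}$ is standard Gaussian and independent of $W-\rho V$. Hence $W_{\hat\jmath}$ is $\rho\max_jV_j$ plus an $\mathcal N(0,1-\rho^2)$ variable. As $K\to\infty$, $\max_jV_j/(2\log K)^{1/2}\to1$ in probability, so $\mathbb Eq(B)=\Pr(\hat\jmath\in B)\to1$. Both terms are arbitrarily small for large $K$. ∎

### A.6 Proof of Proposition 1

Let $\xi,\xi_1,\xi_2,\dots$ be independent with law $P$, and let $S_n=\xi_1+\dots+\xi_n$. We first show that a little Gaussian noise makes $S_k$ close to Gaussian in total variation. Convexity will then let us remove the noise.

**Lemma 2.** *If $|\xi|\le L$, $k\ge3$, and $t=30L^2\log k$, then the law of $S_k+t^{1/2}Z$ is within $21Ld/\sqrt k$ of $\mathcal N(0,(k+t)I)$ in total variation.*

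*Proof.* Put $s=5L^2$. Let $p_{n,\tau}$ be the density of $S_n+\tau^{1/2}Z$, and let $J(n,\tau)=\int|\nabla p_{n,\tau}|$. For $\tau\ge s$, we have $J(n,\tau)\le(d/\tau)^{1/2}\le1$.

Since $\mathbb E\xi\xi^\top=I$, every scalar variable $U$ satisfies $|\mathbb E(\xi U)|\le(\mathbb EU^2)^{1/2}$. Applying this and then Cauchy–Schwarz in $z$, we obtain for scalar functions $\chi$ and $\kappa$
$$\int\big|\mathbb E\{\xi\,\chi(\xi)\kappa(z,\xi)\}\big|\,dz\le\Big[\mathbb E\Big\{\chi(\xi)^2\int\frac{\kappa(z,\xi)^2}{\varphi_s(z)}\,dz\Big\}\Big]^{1/2}.\tag{7}$$
We will also use $\int\varphi_s(z-v)^2/\varphi_s(z)\,dz=e^{|v|^2/s}$.

For $p=p_{n,\tau}$, define
$$r_{n,\tau}(y)=\mathbb E\big[\xi\{p(y-\xi)-p(y)+\xi^\top\nabla p(y)\}\big].$$
The first two moments of $\xi$ and exchangeability of the summands give
$$r_{n,\tau}(y)=\frac{\mathbb E\{S_{n+1}\varphi_\tau(y-S_{n+1})\}}{n+1}+\nabla p_{n,\tau}(y).\tag{8}$$
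The first term on the right has $L^1$ norm at most $\{d/(n+1)\}^{1/2}$.

*Step 1: a bound on $J$.* For $\tau>s$, write $p=q*\varphi_s$ with $q=p_{n,\tau-s}$. The expression in braces in the definition of $r_{n,\tau}$ equals
$$\int_0^1\!\!\int\xi^\top\nabla q(y_1)\{\varphi_s(y-y_1)-\varphi_s(y-y_1-u\xi)\}\,dy_1\,du.$$
For each $u$ and $y_1$, apply (7) with $\chi=\xi^\top\nabla q(y_1)$ and $\kappa=\varphi_s(z)-\varphi_s(z-u\xi)$. Since $e^{1/5}-1<1/4$, this gives $\int|r_{n,\tau}|\le J(n,\tau-s)/2$. By (8),
$$J(n,\tau)\le\{d/(n+1)\}^{1/2}+\tfrac12J(n,\tau-s).$$

Put $j=\lceil\tfrac12\log_2k\rceil$ and $\tau_0=(t-s)/2$. Since $2j+3\le\log_2k+5\le6\log k$, we have $\tau_0\ge(j+1)s$. Iterating $j$ times shows that, for $n+1\ge k/2$,
$$J(n,\tau_0)\le2(2d/k)^{1/2}+2^{-j}\le4(d/k)^{1/2}.\tag{9}$$

*Step 2: second derivatives.* Split $k-1$ summands as evenly as possible, and write $p_{k-1,t}=q*q'*\varphi_s$, where $q$ and $q'$ both satisfy (9). Taylor's formula gives
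$$r_{k-1,t}(y)=\int_0^1(1-u)\iint\mathbb E\big[\xi\,\{\xi^\top\nabla q(y_1)\}\{\xi^\top\nabla q'(y_2)\}\,\varphi_s(y-y_1-y_2-u\xi)\big]\,dy_1\,dy_2\,du.$$
Apply (7) with $\chi$ the product of the two braces, so that $\mathbb E\chi^2\le L^2|\nabla q(y_1)|^2|\nabla q'(y_2)|^2$. We get
$$\int|r_{k-1,t}|\le\tfrac12e^{1/10}L\cdot16d/k\le16Ld/k.$$

The same factorization gives $\int|\nabla^2p_{k-1,t}\,v|\le16|v|d/k$ for every vector $v$. Since $p_{k,t}=\mathbb E\,p_{k-1,t}(\cdot-\xi)$, it follows that
$$\int|\nabla p_{k,t}-\nabla p_{k-1,t}|\le16Ld/k.$$

*Step 3: comparison with the Gaussian.* Differentiating $\varphi_t$ shows that
$$\mathbb E\{S_k\varphi_t(y-S_k)\}=y\,p_{k,t}(y)+t\nabla p_{k,t}(y).$$
With $\sigma^2=k+t$, equation (8) and Step 2 give
$$\int|y\,p_{k,t}+\sigma^2\nabla p_{k,t}|=k\int|r_{k-1,t}+\nabla p_{k,t}-\nabla p_{k-1,t}|\le32Ld.$$
The Gaussian $L^1$ Poincaré inequality (Pisier, 1986) states that, for smooth $H$,
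$$\mathbb E|H(\sigma Z)-\mathbb EH(\sigma Z)|\le(\pi/2)^{1/2}\sigma\,\mathbb E|\nabla H(\sigma Z)|.$$
Taking $H=p_{k,t}/\varphi_{\sigma^2}$ yields $\int|p_{k,t}-\varphi_{\sigma^2}|\le32(\pi/2)^{1/2}Ld/\sigma$. Half of this is at most $21Ld/\sqrt k$. ∎

*Proof of Part (A).* We may assume $k\ge3$ and $RL^2\le\sqrt k$, since otherwise the bound exceeds one. Fix $f\in\mathcal F(R)$ with its function $\Lambda$. Put
$$t=30L^2\log k,\qquad a=R(d/k)^{1/2},$$
and let $Y\sim\mathcal N(0,tI)$ be independent of everything else. For any integrable $S$ independent of $Y$, Jensen's inequality applied to $\Lambda+f$ and $\Lambda-f$ gives
$$|\mathbb Ef(S+Y)-\mathbb Ef(S)|\le\mathbb E\Lambda(S+Y)-\mathbb E\Lambda(S).\tag{10}$$
For $S=k^{1/2}Z$, the right side is at most $R\sqrt d\,(\sqrt{k+t}-\sqrt k)\le ta/2$. We now show that for $S=S_k$ it is at most $7ta$.

Let $\psi(v)=\mathbb E\Lambda(v+S_k)$. By convexity and exchangeability, for every $v$,
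$$\begin{aligned}\mathbb E\psi(v+\xi)-\psi(v)&\le\mathbb E\{\nabla\Lambda(v+S_{k+1})^\top\xi_{k+1}\}\\&=\frac{\mathbb E\{\nabla\Lambda(v+S_{k+1})^\top S_{k+1}\}}{k+1}\le a.\end{aligned}$$
Average this over $v=Y$. Taylor's formula and a shift of the Gaussian density give
$$a\ge\int_0^1(1-u)\,\mathbb E\Big[\xi^\top\nabla^2\psi(Y)\xi\,\exp\Big\{\frac{u\,\xi^\top Y}t-\frac{u^2|\xi|^2}{2t}\Big\}\Big]\,du.$$

The quadratic form lies in $[0,R^2L^2]$. The exponential is at least $e^{-1}$ unless $\xi^\top Y<-t/2$, an event of probability at most $e^{-t/(8L^2)}\le1/k$. Therefore
$$\mathbb E\operatorname{tr}\nabla^2\psi(Y)=\mathbb E\{\xi^\top\nabla^2\psi(Y)\xi\}\le2ea+R^2L^2/k\le7a.$$
Convexity and Gaussian integration by parts now yield
$$\mathbb E\psi(Y)-\psi(0)\le\mathbb E\{Y^\top\nabla\psi(Y)\}=t\,\mathbb E\operatorname{tr}\nabla^2\psi(Y)\le7ta.$$

Combining the two cases of (10) with Lemma 2, and using $\sqrt d\le L$, we conclude that
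$$|\mathbb Ef(S_k)-\mathbb Ef(k^{1/2}Z)|\le7.5\,ta+21Ld/\sqrt k\le246\,RL^2(d/k)^{1/2}\log k.\qquad∎$$

*Proof of Part (B).* Write $u=u_P(\lambda)$. All implied constants depend only on $d$. By enlarging $C_d$, we may assume that $u$ is below any prescribed constant depending on $d$.

Call a summand *small* if its norm is at most $\lambda$. Let $m$ and $V$ be the conditional mean and covariance of a small summand. Since $\lambda\ge1$, each of
$$\Pr(|\xi|>\lambda),\qquad|\mathbb E(\xi1_{|\xi|\le\lambda})|,\qquad\|\mathbb E(\xi\xi^\top1_{|\xi|\le\lambda})-I\|_F$$
is at most $u$. Thus $|m|+\|V-I\|_F=O(u)$, and we may assume $\|V-I\|_F\le1/4$.

Let $n$ be the number of small summands. Then $\mathbb E(1-n/k)\le u$, so $\Pr(n<3k/4)\le4u$. Let $H$ be the sum obtained from $S_k$ by replacing each small summand with $m$. It is a sum of $k$ independent centered vectors, so $\mathbb E|H|^2\le k(|m|^2+u)=O(ku)$.

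Condition on the indices and values of the summands that are not small, and suppose $n\ge3k/4$. Then $V^{-1/2}(S_k-H)$ is a sum of $n$ i.i.d. vectors with mean zero, identity covariance, and norm at most $3\lambda$. Also $f(H+V^{1/2}\cdot)\in\mathcal F(2R)$. By Part (A), replacing $S_k$ with $H+(nV)^{1/2}Z$ changes the conditional mean of $f$ by $O(R\lambda^2k^{-1/2}\log k)$.

Since $nV/k\succeq I/2$, inequality (5) shows that replacing this Gaussian vector with $k^{1/2}Z$ costs at most
$$k^{-1/2}|H|+\|nV/k-I\|_F.$$
This has mean $O(u^{1/2})$. Averaging over the conditioning proves the result. ∎
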